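\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\scB}{\mathcal{B}}
\newcommand{\Tr}{\operatorname{Tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Shadow Tomography Driven by Local Two-Body Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hamiltonian-driven shadow tomography predicts properties of an unknown $N$-qubit state $\rho$ from computational-basis measurements taken after a single quench. Its efficiency was first derived for Gaussian random matrices, which couple all qubits at once. We show that two-body interactions of range $\scO(\log N)$ on a chain are enough. A random Ising Hamiltonian with bounded couplings, applied for constant time without ancillas, gives an exactly unbiased estimator. For any fixed $\eta>0$ and large $N$, its variance is at most $(1+\eta)\Tr(O^2)+2\Tr(O^2\rho)$ for every state and every observable $O$. The logarithmic range is optimal for nonadaptive schemes built from commuting two-body terms. Specially designed nearest-neighbor chains reach the same order of sample complexity, in a time that is quasipolynomial for polynomially many samples at fixed confidence. In contrast, consider bounded finite-range chains whose Hamiltonian has an extensive diagonal part, evolved for time at most $T$. Energy conservation then forces every nonadaptive scheme to use a number of samples exponential in $N/(T+\sqrt N)$ to predict a worst-case fidelity.
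\end{abstract}

\maketitle

\emph{Introduction.}---
Characterizing a quantum device requires estimating many properties of the states it prepares. Shadow tomography \cite{Aaronson,HKP} does this without determining the full density matrix. In the classical shadow protocol \cite{HKP}, each copy of an $N$-qubit state $\rho$ is rotated by a random unitary and measured in the computational basis. With Haar or global Clifford unitaries, of order $\Tr(O^2)$ copies predict an observable $O$ to constant accuracy. A fidelity therefore costs a number of copies independent of $N$.

Hu and You \cite{HY} proposed to generate the unitary by one quench, $U=e^{-iHt}$. They drew $H$ from the Gaussian unitary ensemble (GUE) and computed the sample complexity to leading order in $D=2^N$. It approaches the Haar value at long times. At intermediate times, diagonal Pauli observables become cheaper by a factor of order $D$. A GUE matrix contains $N$-body terms and has $4^N$ parameters, and they left the inclusion of locality as an open problem.

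Later work has approached this problem from several sides. Quenches of a fixed Hamiltonian can be made tomographically complete with ancillas \cite{Tran,McGinley} or with random evolution times \cite{Liu}, at a cost that depends on the Hamiltonian. Random commuting phase gates, which an Ising Hamiltonian can generate, give variance $\scO(\Tr O^2)$ when all pairs of qubits may interact \cite{Park,Phase}. Zhang \emph{et al.}\ \cite{Sparse} thinned these couplings to a nonlocal random graph of logarithmic degree, with guarantees for stabilizer-state fidelities. Cui \emph{et al.}\ \cite{Cui} obtained approximate unitary designs from one-dimensional Hamiltonians whose terms act on $\scO(\log N)$ qubits. They also proved that few-body Hamiltonians never form 2-designs below an inverse-polynomial error. For circuits, logarithmic depth suffices both for approximate designs \cite{SHH,LL} and for unbiased shadows with variance $\scO(\Tr O^2)$ \cite{COK,MUB}. Those constructions use time-dependent control.

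In this work we keep the setting of Ref.~\cite{HY}: one time-independent Hamiltonian per run, no ancillas, and no gates before or after the quench. Our main result is that a two-body Hamiltonian of logarithmic range attains the Haar variance bound, up to a factor $1+\eta$, for all states and observables. The estimator is exactly unbiased, and no expansion in $1/D$ is involved. We then reduce the range to nearest neighbors, at the price of a small bias and a long evolution time. Finally we prove two lower bounds for nonadaptive schemes. One shows that commuting two-body Hamiltonians need logarithmic range. The other shows that bounded finite-range chains with an extensive diagonal part, chaotic or not, need time $\Omega(N)$ to predict fidelities from a constant number of copies.

\emph{Brief Review of Shadow Tomography.}---
A run with unitary $U$ and outcome $b\in\{0,1\}^N$ produces the snapshot $\hat\sigma=U^\dagger\ket b\bra bU$. Classical processing turns it into a shadow $\hat\rho$ with $\E\hat\rho=\rho$, and $\hat o=\Tr(O\hat\rho)$ estimates $\Tr(O\rho)$. By Chebyshev's inequality, the mean $o_{\rm avg}$ of $M$ runs obeys
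\begin{equation}\label{eq:cheb}
\Pr\big(|o_{\rm avg}-\Tr(O\rho)|\ge\delta\big)\le\epsilon\qquad\text{if}\qquad M\ge\frac{\E[\hat o^2]}{\epsilon\delta^2}.
\end{equation}
Write a traceless observable as $O=O_o+O_d$, with $O_o$ off-diagonal and $O_d$ diagonal in the computational basis. The two theorems of Ref.~\cite{HY} use the second moments $F_o\Tr(O_o^2)$ and $F_d\Tr(O_d^2)$, which define the \emph{sample form factors}. For Pauli observables and large $D$,
\begin{equation}\label{eq:gue}
F_o^{\rm GUE}=\frac1{1-r^4(t)},\qquad F_d^{\rm GUE}=\frac1{1+Dr^4(t)},\qquad r(t)=\frac{J_1(2t)}t .
\end{equation}
For general observables, both factors tend to the Haar value $1+2\Tr(O^2\rho)/\Tr(O^2)$ as $t\to\infty$.

\emph{Local Hamiltonian-Driven Shadow Tomography.}---
Divide the qubits into a sequence of $m$ blocks, each with at least $L$ qubits, and set
\begin{equation}
p=(3/4)^{L/4},\qquad \eta=20mp .
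\end{equation}
Each run makes the following independent random choices. Qubit $j$ receives a uniformly random axis $W_j\in\{X_j,Y_j\}$, and $\bar W_j$ denotes the other one. Each block is \emph{decoupled} with probability $p$ and \emph{coupled} otherwise. Let $S$ and $A$ be the sets of decoupled and coupled blocks. We identify a set of blocks with its qubits, except that $|S|$ counts blocks. The state evolves for time $t=\pi/4$ under
\begin{equation}\label{eq:H}
H=\sum_{j\in S}\bar W_j+\sum_{j\in A}h_jW_j+\sum_{\langle ij\rangle}J_{ij}W_iW_j .
\end{equation}
Here $\langle ij\rangle$ runs over pairs of qubits of $A$ in the same block or in consecutive blocks. All $h_j$ and $J_{ij}$ are uniform on $[-1,1]$. The terms of $H$ commute.

Let $\Delta_k$ be complete dephasing of block $k$ in the eigenbasis of its operators $W_j$. The maps
\begin{equation}
\Pi_S=\prod_{k\in S}\Delta_k\prod_{k\notin S}(1-\Delta_k)
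\end{equation}
are orthogonal projections on operator space, and they sum to the identity. Our shadow is
\begin{equation}\label{eq:shadow}
\hat\rho=\frac{D_A}{p_S}\,\Pi_S(\hat\sigma),\qquad p_S=p^{|S|}(1-p)^{m-|S|},
\end{equation}
where $D_A$ is the Hilbert space dimension of the coupled qubits.

A coupled block conserves its $W_j$, and its measurement reveals nothing about them. A decoupled block measures exactly these operators. Decoupled blocks must be rare, because each one cuts the chain. The resulting weight $1/p$ is affordable because a fixed state is unlikely to be concentrated in a random product basis.

Joining overlapping patches of logarithmic size is an idea of Refs.~\cite{SHH,LL}. Treating the diagonal and off-diagonal parts by separate runs follows Refs.~\cite{Park,Phase}. Our random axes are related to the two global bases of Ref.~\cite{Sparse}. Here we make the last two choices locally, block by block and qubit by qubit, which is what allows short-range couplings to handle every observable.

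\emph{Tomography Efficiency Analysis.}---
The following theorem is our central result. It is proved in Appendix~\ref{app:var}.

\begin{theorem}\label{thm:main}
Suppose $\eta\le1$. For every state $\rho$, the shadow \eqref{eq:shadow} satisfies $\E\hat\rho=\rho$. For every Hermitian $O$,
\begin{equation}\label{eq:main}
\E[\hat o^2]\le(1+\eta)\Tr(O^2)+2\Tr(O^2\rho).
\end{equation}
\end{theorem}

To reach a target value $\eta_0\le1$ it suffices to take $L=\lceil14\ln(20N/\eta_0)\rceil$, provided $N\ge L$. On a chain, choose intervals of length between $L$ and $2L$ as blocks. The range of $H$ is then below $4L$. On a cubic lattice of fixed dimension $d$, choose boxes of side $\scO(L^{1/d})$ and order them along a snake. The range is then $\scO(L^{1/d})$. In both cases a qubit has $\scO(L)$ couplings, so the time becomes $\scO(L)$ if the total strength per qubit is normalized to one. On a chain, $U^\dagger\ket b$ is a matrix product state over blocks with bond dimension at most $4^L$, and $\Pi_S$ acts block by block. Hence $\hat o$ can be computed in time polynomial in $N/\eta_0$ when $O$ is a matrix product operator of polynomial bond dimension.

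The advantage for diagonal observables is recovered by setting $H=0$ with probability $q\in(0,1)$. In such a run we output $\bra bO_d\ket b/q$. In the other runs we output $\Tr(O_o\hat\rho)/(1-q)$. This is unbiased, and the two kinds of runs contribute additively to the second moment. Theorem~\ref{thm:main} and Eq.~\eqref{eq:cheb} give the local counterpart of the theorems of Ref.~\cite{HY}.

\begin{theorem}\label{thm:sample}
Suppose $\eta\le1$. For any state $\rho$ and traceless observable $O=O_o+O_d$, this protocol predicts $\Tr(O\rho)$ to accuracy $\delta$, with failure probability at most $\epsilon$, from
\begin{equation}\label{eq:M}
M=\left\lceil\frac1{\epsilon\delta^2}\left(\frac{(1+\eta)\Tr(O_o^2)+2\Tr(O_o^2\rho)}{1-q}+\frac{\Tr(O_d^2\rho)}q\right)\right\rceil
\end{equation}
copies of $\rho$.
\end{theorem}

For Pauli observables the form factors are $F_o\le(1+\eta+2/D)/(1-q)$ and $F_d=1/(Dq)$. At fixed $q=r^4(t)$ and large $D$, they match Eq.~\eqref{eq:gue} up to the factor $1+\eta$. For other observables Eq.~\eqref{eq:M} can be exponentially smaller than the GUE result. At a fixed time with $0<|r(t)|<1$, the GUE variance contains a term of order $D\Tr(O_o^2\rho_d)$, where $\rho_d$ is the traceless diagonal part of $\rho$. This term makes the coherence of a GHZ state cost of order $D$ samples \cite{HY}. With $q=1/2$, Eq.~\eqref{eq:M} gives a constant cost for that coherence and for every diagonal observable of bounded operator norm.

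\emph{Finite-Range Hamiltonians.}---
The couplings in Eq.~\eqref{eq:H} can themselves be produced by a static nearest-neighbor chain.

\begin{theorem}\label{thm:nn}
Let the blocks be consecutive intervals of a chain, with lengths between $L\ge2$ and $2L$, and let $0<\zeta<1$. There is a time $T$ with
\begin{equation}
\log T=\scO\big(L^4\log L+L^3\log(N/\zeta)\big)
\end{equation}
such that the following holds. For every $H$ of the form \eqref{eq:H} there is a time-independent nearest-neighbor Hamiltonian $H'$ on the same qubits, with one- and two-qubit terms of norm at most one, for which $e^{-iH'T}$ is within $\zeta$ of $e^{-iH\pi/4}$ in operator norm, up to a global phase.
\end{theorem}

Run the experiment with $H'$ and process the data as if $H$ had been used. With $\zeta=\epsilon/M$, the distribution of all $M$ records changes by at most $\epsilon$ in total variation. Theorem~\ref{thm:sample} therefore holds for nearest-neighbor quenches, with the same $M$ and failure probability $2\epsilon$. The estimator is now only approximately unbiased. For $L=\scO(\log N)$ and polynomial $M/\epsilon$, the time is quasipolynomial in $N$. The proof in Appendix~\ref{app:nn} uses exponentially weak interactions between localized modes, a mechanism familiar from many-body localization \cite{Serbyn,Huse}.

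We next ask how much range or time is necessary. A \emph{nonadaptive scheme} draws $U_1,\dots,U_M$ from any joint distribution, applies each to one copy, and measures in the computational basis. The target state $\ket\psi$ is used only in the classical processing, which is arbitrary and may be biased. The scheme \emph{predicts fidelities} if, for every $\rho$ and $\ket\psi$, it returns $\bra\psi\rho\ket\psi$ within $1/3$ with probability at least $2/3$. Theorem~\ref{thm:main} achieves this with $M=\scO(1)$.

\begin{theorem}\label{thm:lower}
Consider a nonadaptive scheme that predicts fidelities using unitaries $e^{-iHt}$, where $H$ and $t$ may vary between runs.

(a) Suppose each $H$ is a sum of commuting one- and two-qubit terms in which every qubit interacts with at most $z$ others. Then, for any geometry and any evolution times,
\begin{equation}
M\ge\frac1{18}\exp\left[\frac{N}{16(z^2+1)9^{z+1}}\right].
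\end{equation}

(b) Suppose $0\le t\le T$ and each $H=\sum_jH_j$ acts on a chain, with $H_j$ supported on sites $j,\dots,j+R$ and $\|H_j\|\le1$. Suppose also that its traceless diagonal part is extensive, $\Tr(H_d^2)/D\ge\kappa N$ with $\kappa>0$. Then, for some $c=c(R,\kappa)>0$,
\begin{equation}
M\ge c\exp\left[\frac{cN}{T+\sqrt N}\right].
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By (a), polynomial $M$ requires $z=\Omega(\log N)$. At fixed $\eta$, the range in Theorem~\ref{thm:main} is thus optimal in this class in every fixed dimension. Part (b) covers, for example, the Heisenberg chain and the mixed-field Ising chain with $ZZ$ coupling. For them, constant $M$ requires $T=\Omega(N)$ and polynomial $M$ requires $T=\Omega(N/\log N)$. Circuits perform the same task in depth $\scO(\log N)$ \cite{SHH,COK}. Like the no-go theorem of Ref.~\cite{Cui}, part (b) uses the conserved energy of a random product state. We accumulate this signal over many separate regions, which gives an exponential bound on the tomography task itself.

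\emph{Efficiency for Nonlinear Functions.}---
Theorem~\ref{thm:main} shows that $O\mapsto\E[\Tr(O\hat\rho)^2]$ is a positive quadratic form of norm at most $3+\eta$ on the real Hilbert space of Hermitian matrices. For $k$ independent shadows, the corresponding form is its $k$th tensor power. Hence $\Tr(O\,\hat\rho_1\otimes\dots\otimes\hat\rho_k)$ is an unbiased estimator of $\Tr(O\rho^{\otimes k})$, and
\begin{equation}
\E\big[\Tr(O\,\hat\rho_1\otimes\dots\otimes\hat\rho_k)^2\big]\le(3+\eta)^k\Tr(O^2).
\end{equation}

\emph{Summary and Discussions.}---
A single quench of a commuting two-body Hamiltonian with logarithmic range gives unbiased shadows that obey the Haar variance bound up to a factor $1+\eta$. Chaos is therefore not needed. By Theorem~\ref{thm:lower}(b), it is also not sufficient at sublinear times in a finite-range chain with an extensive diagonal part.

Our constants are not optimized. The condition $\eta\le1$ already requires $L\ge42$, so the guarantee concerns large systems. We also assume programmable couplings and no noise. Theorem~\ref{thm:nn} needs very finely tuned couplings and is a statement of principle. We have not determined whether nearest-neighbor chains can reach the same efficiency in polynomial time. Theorem~\ref{thm:lower}(b) does not constrain chains without an extensive diagonal part, such as those of Theorem~\ref{thm:nn}.

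\appendix

\section{Mean and variance of the local shadow}\label{app:var}

We prove Theorem~\ref{thm:main}. Write $\|\cdot\|_2$ for the Hilbert--Schmidt norm, $|P|$ for the weight of a Pauli string, $O_S=\Pi_SO$, and $\Delta_G=\prod_{k\in G}\Delta_k$.

\subsection{Unbiasedness}

Fix the axes and the set $S$. Each angle $th_j$ or $tJ_{ij}$ is uniform on $[-\pi/4,\pi/4]$. We may write it as $\theta+\frac\pi4a$, where $\theta$ is uniform on $[-\pi/4,0]$ and $a$ is an independent fair bit. Then $U=U_0U_1$. The factor $U_1$ contains the angles $\theta$, and the Clifford unitary $U_0$ contains the bits and the decoupled blocks.

Since $U_1$ is diagonal in the $W$ basis, conjugation by it commutes with every $\Delta_k$. Fix the angles $\theta$ as well, and let $\E_0$ be the remaining average over the bits and the outcome $b$. Put
\begin{equation}
\rho'=U_1\rho U_1^\dagger,\qquad O'=U_1O_SU_1^\dagger=\sum_Po_PP,\qquad y=p_S\hat o=D_A\bra bU_0O'U_0^\dagger\ket b .
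\end{equation}
The sum is over Hermitian Pauli strings. Each is proportional to $Z^sW^u$ for unique $s,u\in\mathbb F_2^N$. Let $s_k$ be the restriction of $s$ to block $k$. The map $\Delta_k$ keeps a string if $s_k=0$ and annihilates it otherwise. Every string in $O'$ therefore has $s_k=0$ for $k\in S$ and $s_k\ne0$ for $k\in A$.

For $j\in S$ we have $U_0^\dagger Z_jU_0=\pm W_j$. For $j\in A$,
\begin{equation}
U_0^\dagger Z_jU_0\propto Z_jW_j^{a_j}\prod_i(W_iW_j)^{a_{ij}}=Z_j\prod_{i\in A}W_i^{\Gamma_{ij}},
\end{equation}
where $\Gamma_{ij}=a_{ij}$ for $i\neq j$ and $\Gamma_{jj}=a_j+\sum_ia_{ij}$ modulo 2. Thus $\Gamma$ is uniform among the symmetric binary matrices on $A$ that vanish between blocks that are neither equal nor consecutive.

For a string $P$ in $O'$, the operator $U_0PU_0^\dagger$ is diagonal exactly when $\Gamma s_A=u_A$. Otherwise its diagonal vanishes. A uniform symmetric binary matrix maps a nonzero vector to a uniform vector, as one sees by changing basis so that the vector is the first basis vector. Apply this to the independent diagonal blocks of $\Gamma$, with the other entries fixed. It gives $\Pr(\Gamma s_A=u_A)=1/D_A$, so
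\begin{equation}
\E_0y=\sum_Po_P\Tr(\rho'P)=\Tr(\rho O_S).
\end{equation}
Averaging over $S$ cancels the factor $1/p_S$. Since $\sum_SO_S=O$, we get $\E\hat o=\Tr(O\rho)$.

\subsection{Two lemmas}

For a set $G$ of blocks, let $\omega_G=\sum_x\Pr(x)^2$, where $x$ is the outcome of measuring all $W_j$, $j\in G$, on $\rho$.

\begin{lemma}\label{lem:coll}
Averaged over the axes, $\E\sqrt{\omega_G}\le p^{2|G|}$. For any set $I$ of blocks disjoint from $G$, we have $\|\Tr_I\Delta_G\rho'\|_2\le\sqrt{\omega_G}$. The same holds with $\rho$ in place of $\rho'$.
\end{lemma}

\emph{Proof.} Let $G$ contain $n\ge L|G|$ qubits. By Parseval's identity, $\omega_G=2^{-n}\sum_P\Tr(\rho P)^2$, where $P$ runs over products of the $W_j$ in $G$. A given string on $G$ is such a product with probability at most $2^{-|P|}$. This is also the probability that a uniformly random subset $V$ of the $n$ qubits contains its support. The strings supported in $V$ satisfy $\sum_P\Tr(\rho P)^2=2^{|V|}\Tr\rho_V^2\le2^{|V|}$, where $|V|$ counts qubits. Hence
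\begin{equation}
\E\,\omega_G\le2^{-n}\,\E_V2^{|V|}=(3/4)^n\le p^{4|G|},
\end{equation}
and Jensen's inequality gives the first claim. For the second, $\Tr_I\Delta_G\rho'$ is a direct sum over $x$ of positive matrices. Their traces are $\Pr(x)$, because $U_1$ commutes with each $W_j$. The Hilbert--Schmidt norm of a positive matrix is at most its trace. \hfill$\square$

For a set $C$ of blocks, let $\chi_C(P,Q)=\pm1$ according to whether the restrictions $P_C$ and $Q_C$ commute or anticommute. For disjoint sets $I,C$ and a state $\varrho$, define
\begin{equation}
\Omega(I,C;\varrho)=D_I\sum_{P,Q:\,P_I=Q_I}o_Po_Q\,\chi_C(P,Q)\Tr(\varrho PQ).
\end{equation}

\begin{lemma}\label{lem:net}
$|\Omega(I,C;\varrho)|\le\|\Tr_I\varrho\|_2\,\|O\|_2^2$.
\end{lemma}

\emph{Proof.} Let $\top$ denote partial transposition on $C$. Then $\chi_C(P,Q)PQ=(P^\top Q^\top)^\top$, and $\Tr(P_IQ_I)=D_I\delta_{P_I,Q_I}$. Therefore
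\begin{equation}
\Omega=\Tr\big[(\Tr_I\varrho)\,\Xi^\top\big],\qquad \Xi=\Tr_I\big[(O'^{\top})^2\big].
\end{equation}
The matrix $\Xi$ is positive, with trace $\|O'\|_2^2\le\|O\|_2^2$. Thus $\|\Xi^\top\|_2=\|\Xi\|_2\le\|O\|_2^2$, and the Cauchy--Schwarz inequality finishes the proof. \hfill$\square$

\subsection{An exact expansion of the second moment}

Let the strings $P$ and $Q$ of $O'$ have labels $(s,u)$ and $(s',u')$ on $A$. Then
\begin{equation}\label{eq:y2}
\E_0y^2=\sum_{P,Q}o_Po_QK(P,Q)\Tr(\rho'PQ),\qquad K(P,Q)=D_A^2\Pr(\Gamma s=u,\ \Gamma s'=u').
\end{equation}
Expanding both constraints in characters gives $K=\sum(-1)^{x\cdot u+x'\cdot u'}$. The sum runs over pairs of binary vectors $(x,x')$ on $A$ such that
\begin{equation}\label{eq:ann}
x\cdot\Gamma s+x'\cdot\Gamma s'=0\quad\text{for all allowed }\Gamma .
\end{equation}

Call a coupled block, or a pair of consecutive coupled blocks, a \emph{window}. The allowed matrices are spanned by the symmetric matrices supported on one window. So Eq.~\eqref{eq:ann} can be imposed on each window separately. Both $s$ and $s'$ are nonzero on a window, and there are two cases.

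If $s=s'$ on the window, the condition is $x=x'$ there. If $s\ne s'$, the two vectors are linearly independent, and we change basis to make them the first two basis vectors. The condition becomes $\sum_ix_i\Gamma_{i1}+\sum_ix'_i\Gamma_{i2}=0$ for all symmetric $\Gamma$. It forces $x_2=x'_1$ and sets all other entries to zero. In the original basis, $(x,x')$ is either $(0,0)$ or $(s',s)$ on the whole window.

Let $E=\{k\in A:s_k=s'_k\}$. Let $I=I(E)$ consist of the blocks of $E$ with no neighbor in $A\setminus E$. The solutions of Eq.~\eqref{eq:ann} are then as follows. On $I$, the vector $x=x'$ is arbitrary. On $A\setminus I$, the pair $(x,x')$ equals $(s',s)$ on a set $C$ of blocks and vanishes on the rest. The set $C\subseteq A\setminus I$ must be \emph{admissible}: two consecutive coupled blocks that are not both in $E$ are either both in $C$ or both outside it. Summing the characters gives
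\begin{equation}
K(P,Q)=D_I\,\delta_{P_I,Q_I}\sum_{C\ \rm admissible}\chi_C(P,Q).
\end{equation}

Let $e_k$ be the indicator of $s_k=s'_k$. The indicator that $(P,Q)$ has a given set $E$ is
\begin{equation}
\prod_{k\in E}e_k\prod_{k\in A\setminus E}(1-e_k)=\sum_{E'\subseteq A\setminus E}(-1)^{|E'|}\prod_{k\in E\cup E'}e_k .
\end{equation}
On $I$, the factors $e_k$ are implied by $P_I=Q_I$. Elsewhere we use $e_k\Tr(\varrho PQ)=\Tr[(\Delta_k\varrho)PQ]$. We may also dephase the blocks of $S$, where $PQ$ is already diagonal in the $W$ basis. Equation~\eqref{eq:y2} becomes
\begin{equation}\label{eq:expansion}
\E_0y^2=\sum_{E,E',C}(-1)^{|E'|}\,\Omega\big(I,C;\Delta_G\rho'\big),\qquad G=S\cup(E\setminus I)\cup E'.
\end{equation}

\subsection{Summing the expansion}

We have $\E[\hat o^2]=\sum_Sp_S^{-1}\E[y^2|S]$ and $p_S^{-1}\le(1-p)^{-m}p^{-|S|}$. The sets $G$ and $I$ are disjoint. By Lemmas~\ref{lem:coll} and \ref{lem:net}, each term of Eq.~\eqref{eq:expansion} has expected absolute value at most $p^{2|G|}\|O\|_2^2$.

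We count the tuples $(S,E,E',C)$ with a given $G$ of size $g$. A block outside $G$ has one of three types: it lies in $I$, or in $C$, or in neither. Two consecutive blocks outside $G$ have the same type. Indeed, if one lies in $I$, the other lies in $E\setminus G=I$. If neither lies in $I$, then neither lies in $E$, and admissibility applies. The complement of $G$ has at most $g+1$ runs of consecutive blocks, which leaves at most $3^{g+1}$ choices.

A block in $G$ either lies in $S$, with weight $1/p$, or has one of four types, given by its membership in $E'$ and in $C$. These types determine the tuple. The terms with $G\neq\varnothing$ therefore contribute at most $(1-p)^{-m}\|O\|_2^2$ times
\begin{equation}\label{eq:defects}
\sum_{g\ge1}\binom mg3^{g+1}\Big(\frac1p+4\Big)^gp^{2g}=3\big[(1+3p+12p^2)^m-1\big].
\end{equation}

If $G=\varnothing$, then $S=\varnothing$ and all blocks have the same type. The term in which $I$ is the whole system equals $\|O_\varnothing\|_2^2\le\|O\|_2^2$. The other two terms each equal $\Tr(\rho O_\varnothing^2)$.

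It remains to compare $O_\varnothing$ with $O$. For a Hermitian operator $B$ depending on the axes, use the seminorm $\|B\|_\rho=(\E\Tr\rho B^2)^{1/2}$. The operator $O_S^2$ is invariant under $\Delta_S$, so
\begin{equation}
\Tr(\rho O_S^2)=\Tr[(\Delta_S\rho)O_S^2]\le\sqrt{\omega_S}\,\|O\|_2^2 .
\end{equation}
Lemma~\ref{lem:coll} gives $\|O_S\|_\rho\le p^{|S|}\|O\|_2$. Summing over $S\ne\varnothing$ yields $\|O-O_\varnothing\|_\rho\le[(1+p)^m-1]\|O\|_2$. Both $\|O\|_\rho$ and $\|O_\varnothing\|_\rho$ are at most $\|O\|_2$, so
\begin{equation}\label{eq:compare}
\E\Tr(\rho O_\varnothing^2)\le\Tr(\rho O^2)+2\big[(1+p)^m-1\big]\|O\|_2^2 .
\end{equation}

Put $\lambda=mp\le1/20$. The error terms from Eqs.~\eqref{eq:defects} and \eqref{eq:compare} add up to at most $3(e^{3.6\lambda}-1)+4(e^\lambda-1)\le16\lambda$. Since $(1-p)^m\ge1-\lambda$,
\begin{equation}
\E[\hat o^2]\le\frac{(1+16\lambda)\Tr(O^2)+2\Tr(O^2\rho)}{1-\lambda}.
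\end{equation}
The numerator is at most $3.8\Tr(O^2)$, so the division adds at most $4\lambda\Tr(O^2)$. As $\eta=20\lambda$, this proves Eq.~\eqref{eq:main}. \hfill$\square$

\section{Realization by a nearest-neighbor chain}\label{app:nn}

We prove Theorem~\ref{thm:nn}. On a decoupled qubit we use the field $\frac\pi{4T}\bar W_j$, which is exact. On the coupled qubits put $n_j=(1-W_j)/2$. Up to a phase, the target is
\begin{equation}\label{eq:target}
\exp\Big[-i\sum_k\theta_kn_k-i\sum_{\langle kl\rangle}\theta_{kl}n_kn_l\Big].
\end{equation}
It has $\scO(NL)$ angles, each relevant only modulo $2\pi$. Let $c_j$ be Jordan--Wigner fermions on the coupled qubits, with $c_j^\dagger c_j=n_j$.

\emph{Localized modes.} The integers $r+8Lr^2$ with $1\le r\le4L$ form a Sidon set, meaning that a sum of two of them determines the unordered pair. Indeed, the sum modulo $8L$ determines $r+r'$, and then also $r^2+r'^2$. Assign these integers in increasing order to the sites of each block, starting from $r=1$ in odd blocks and from $r=2L+1$ in even blocks. Call the label of site $j$ $a_j$. The labels of two consecutive blocks are distinct and form a Sidon set. All labels are at most $a=132L^3$.

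Let $\Lambda=(2a)^{2L}$ and $0<\gamma\le\Lambda^{-10}$. Define
\begin{equation}
H_0=\sum_ja_jn_j+\sum_jg_j\big(c_j^\dagger c_{j+1}+c_{j+1}^\dagger c_j\big),\qquad g_j=\gamma^{a_{j+1}-a_j},
\end{equation}
with hopping only on bonds inside coupled blocks. Then $H_0=\sum_k\varepsilon_k\tilde n_k$, where $\tilde n_k=d_k^\dagger d_k$ and $d_k=\sum_j\varphi_k(j)c_j$. The real unit vector $\varphi_k$ is supported in the block of $k$, and $|\varepsilon_k-a_k|\le2\gamma$.

For $j<k$, the eigenvalue equation gives $\varphi_k(j)=x_j\varphi_k(j+1)$ with
\begin{equation}
x_j=\frac{g_j}{\varepsilon_k-a_j-g_{j-1}x_{j-1}} .
\end{equation}
The last term of the denominator is absent at the first site of the block. By induction, the denominator has modulus in $[1/2,2a]$ and $|x_j|\le2\gamma$. The same argument applies from the right end. With the sign choice $\varphi_k(k)>0$, it follows that
\begin{equation}\label{eq:modes}
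\|d_k-c_k\|=\scO(\gamma),\qquad \Lambda^{-1}\le\frac{|\varphi_k(j)|}{\gamma^{|a_j-a_k|}}\le\Lambda
\end{equation}
for $j$ in the block of $k$.

\emph{Effective interactions.} Let $f$ run over the first sites of the coupled blocks, and set
\begin{equation}
V=\sum_f\big(u_fn_f+u'_fn_fn_{f+1}+u''_fn_{f-1}n_f\big).
\end{equation}
The last term is present only if the preceding block is coupled. Expand $V$ in monomials $d_k^\dagger d_{k'}$ and $d_k^\dagger d_l^\dagger d_{l'}d_{k'}$. Each is an eigenoperator of $[H_0,\cdot\,]$. By the Sidon property, it is either a product of mode occupations, up to sign, or has an eigenvalue of modulus at least $1-8\gamma\ge1/2$.

Let $\bar V$ collect the monomials of the first kind. The three operators in $V$ contribute
\begin{align}
n_f&\to\sum_k\varphi_k(f)^2\,\tilde n_k,\\
n_fn_{f+1}&\to\sum_{k<l}\varphi_k(f)^2\varphi_l(f)^2\,\frac{(\varepsilon_l-\varepsilon_k)^2}{g_f^2}\,\tilde n_k\tilde n_l,\\
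n_{f-1}n_f&\to\sum_{k<f\le l}\varphi_k(f-1)^2\varphi_l(f)^2\,\tilde n_k\tilde n_l .
\end{align}
In the second line, the weight is $[\varphi_k(f)\varphi_l(f+1)-\varphi_l(f)\varphi_k(f+1)]^2$, simplified by $g_f\varphi_k(f+1)=(\varepsilon_k-a_f)\varphi_k(f)$. Each site and each pair in Eq.~\eqref{eq:target} occurs in exactly one of these sums.

By Eq.~\eqref{eq:modes}, each weight is within a factor $\Lambda^5$ of $\gamma^{2e}$. The integer $e$ is, respectively,
\begin{equation}
a_k-a_f,\qquad a_k+a_l-a_f-a_{f+1},\qquad a_{f-1}-a_k+a_l-a_f .
\end{equation}
Within each sum these integers are distinct, again by the Sidon property, and lie in $[0,2a]$. So the weights of one sum, in decreasing order, satisfy $w_{i+1}\le\gamma w_i$ and $w_i\ge\gamma^{4a+1}$.

A single coefficient $u$ can then bring all the numbers $uw_i$ close to any prescribed angles modulo $2\pi$. Start from $u=0$ and go through the weights from smallest to largest. At weight $w_i$, change $u$ by at most $\pi/w_i$ so that $uw_i$ is exactly right. Later steps change $uw_i$ by at most $\pi\sum_{n\ge1}\gamma^n\le2\pi\gamma$. The final coefficient has $|u|\le2\pi\gamma^{-4a-1}$.

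For a time $T_0$ to be fixed below, prescribe $\theta_{kl}$ for the pairs and $\theta_k-\varepsilon_kT_0$ for the single modes. Each angle is then correct to $2\pi\gamma$, and $\|\tilde n_k-n_k\|=\scO(\gamma)$. Comparing factor by factor, $e^{-i(H_0T_0+\bar V)}$ is within $\scO(NL\gamma)$ of the target \eqref{eq:target}.

\emph{Averaging.} We use a standard integration by parts; see, e.g., Ref.~\cite{Burgarth}. Dividing each monomial of $\bar V-V$ by its eigenvalue gives an operator $\Sigma$ with $[H_0,\Sigma]=\bar V-V$. The norms of $V$, $\bar V$ and $\Sigma$ are at most some $\beta=\scO(NL^4\gamma^{-4a-1})$. We take $\beta\ge1$, independent of $T_0$ and of the target. The derivative with respect to $s$ of
\begin{equation}
e^{i(H_0+V/T_0)s}\,(1+\Sigma/T_0)\,e^{-i(H_0+\bar V/T_0)s}
\end{equation}
has norm $\|V\Sigma-\Sigma\bar V\|/T_0^2\le2\beta^2/T_0^2$. Integrating from $0$ to $T_0$ gives
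\begin{equation}
\big\|e^{-i(H_0+V/T_0)T_0}-e^{-i(H_0T_0+\bar V)}\big\|\le2(\beta+\beta^2)/T_0 .
\end{equation}
Choose $\gamma=\min\{\Lambda^{-10},c\zeta/(NL)\}$ with a small absolute constant $c$, and $T_0=8\beta^2/\zeta$. The total error is at most $\zeta$. Finally take $H'=(H_0+V/T_0)/(2a)$ on the coupled qubits and $T=2aT_0$. Every term of $H'$ acts on one site or one bond and has norm at most one. We have $\log T=\scO(L^3\log(1/\gamma))$, which is the stated bound. \hfill$\square$

\section{Lower bounds on the sample complexity}\label{app:lower}

We prove Theorem~\ref{thm:lower}. Write $\tau=\Tr/D$.

\subsection{Reduction to two product states}

Let $\ket\phi$ and $\ket{\phi'}$ be independent product states, with each qubit uniform among the six Pauli eigenstates. They are orthogonal with probability at least $1/6$. The Bhattacharyya coefficient of their outcome distributions is
\begin{equation}
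\scB(U)=\sum_b|\bra bU\ket\phi|\,|\bra bU\ket{\phi'}| .
\end{equation}
When they are orthogonal, so are the unit vectors $\ket{\psi_\pm}=(\ket\phi\pm\ket{\phi'})/\sqrt2$. The outcome distributions of $U\ket{\psi_+}$ and $U\ket{\psi_-}$ differ only in the sign of the interference term, so their total variation distance is at most $\scB(U)$.

A scheme that predicts the fidelity with $\ket{\psi_+}$ must have records whose distributions, for these two inputs, are at distance at least $1/3$. For a nonadaptive scheme, this distance is at most the average of $\sum_i\scB(U_i)$ over the unitaries. Averaging also over $\phi$ and $\phi'$ gives
\begin{equation}\label{eq:lecam}
M\,\sup_U\E_{\phi,\phi'}\scB(U)\ge\frac1{18},
\end{equation}
where $U$ ranges over the allowed unitaries. Coarse-graining the outcomes can only increase the Bhattacharyya coefficient. So it suffices to bound the coefficient for the values of a few diagonal observables.

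\begin{lemma}\label{lem:bc}
Let $V_1,\dots,V_n$ be nonzero traceless diagonal observables. Suppose the operators $U^\dagger V_\alpha U=\sum_Pv_{\alpha P}P$ have disjoint supports. The Bhattacharyya coefficient $\scB_V$ of the joint distributions of their values, in $U\ket\phi$ and $U\ket{\phi'}$, satisfies
\begin{equation}
\E\scB_V\le\exp\left[-\sum_\alpha\frac{\big(\sum_P3^{-|P|}v_{\alpha P}^2\big)^2}{16\,\tau(V_\alpha^4)}\right].
\end{equation}
\end{lemma}

\emph{Proof.} The inputs are product states and the supports are disjoint. Hence $\scB_V=\prod_\alpha\scB_\alpha$, with independent factors. Fix $\alpha$. Let $\pi$ and $\pi'$ be the two distributions of the value of $V_\alpha$, with means $\mu,\mu'$ and second moments $\nu,\nu'$. Factor $\pi-\pi'=(\sqrt\pi-\sqrt{\pi'})(\sqrt\pi+\sqrt{\pi'})$ and apply the Cauchy--Schwarz inequality to get
\begin{equation}
(\mu-\mu')^2\le4(1-\scB_\alpha)(\nu+\nu').
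\end{equation}
Since $\ket\phi\bra\phi$ averages to the maximally mixed state, $\E\mu=0$ and $\E\nu^2\le\tau(V_\alpha^4)$. Taking expectations and using $(1-\scB_\alpha)^2\le1-\scB_\alpha$ gives
\begin{equation}
2\,\E\mu^2\le8\sqrt{\E(1-\scB_\alpha)}\,\sqrt{\tau(V_\alpha^4)} .
\end{equation}
Finally $\E[\bra\phi P\ket\phi\bra\phi Q\ket\phi]=3^{-|P|}\delta_{P,Q}$, so $\E\mu^2=\sum_P3^{-|P|}v_{\alpha P}^2$. The claim follows from $1-x\le e^{-x}$. \hfill$\square$

\subsection{Commuting Hamiltonians}

In case (a), $U^\dagger Z_jU$ is supported on qubit $j$ and its at most $z$ neighbors. Each such neighborhood meets at most $z^2$ others, so we can greedily select at least $N/(z^2+1)$ disjoint ones. Take the corresponding $Z_j$ as the $V_\alpha$. Then $\tau(V_\alpha^4)=1$ and $\sum_P3^{-|P|}v_{\alpha P}^2\ge3^{-z-1}$. Lemma~\ref{lem:bc} and Eq.~\eqref{eq:lecam} prove (a).

\subsection{Finite-range Hamiltonians}

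In case (b), positive constants $c$ and $C$ depend only on $R$ and $\kappa$. Subtracting multiples of the identity, we may assume that each $H_j$ is traceless with norm at most 2. We use the Lieb--Robinson bound \cite{LR}. For evolution under any subset of these terms, and operators $B_1,B_2$ supported on sets $X_1,X_2$, it states that
\begin{equation}
\|[B_1(s),B_2]\|\le C\,|X_1|\,|X_2|\,\|B_1\|\,\|B_2\|\,e^{v|s|-\operatorname{dist}(X_1,X_2)},
\end{equation}
where $v>0$ depends only on $R$. Put $\ell=\lceil vT+\sqrt N\rceil$. We may assume $2R<\ell\le N$, since otherwise the claim follows from $M\ge1$ for small enough $c$.

Cut the chain into at most $2N/\ell$ cells of length $\ell$, the last possibly shorter. Let $V_\alpha$ be the part of the Pauli expansion of $H_d$ whose strings have their leftmost site in cell $\alpha$. Under the uniform distribution on bit strings, $V_\alpha$ is a sum of $\scO(\ell)$ bounded mean-zero variables with bounded range of dependence. Thus
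\begin{equation}
\tau(V_\alpha^2)\le C\ell,\qquad\tau(V_\alpha^4)\le C\ell^2,\qquad\sum_\alpha\tau(V_\alpha^2)=\tau(H_d^2)\ge\kappa N .
\end{equation}
It follows that at least $cN/\ell$ cells have $\tau(V_\alpha^2)\ge\kappa\ell/4$. Among these, keep the largest class of cells whose indices agree modulo 3.

Enlarge each kept cell by its neighboring cells. The enlarged regions are disjoint. Let $H^{(\alpha)}$ be the sum of the terms $H_j$ contained in region $\alpha$. Set $\tilde H=\sum_\alpha H^{(\alpha)}$ and $\tilde U=e^{-i\tilde Ht}$. A term not contained in region $\alpha$ is at distance at least $\ell-2R$ from the support of $V_\alpha$.

The operator $\tilde U^\dagger V_\alpha\tilde U=\sum_Pv_{\alpha P}P$ is supported in region $\alpha$. Since $H^{(\alpha)}$ commutes with $\tilde U$,
\begin{equation}
\tau\big(\tilde U^\dagger V_\alpha\tilde U\,H^{(\alpha)}\big)=\tau\big(V_\alpha H^{(\alpha)}\big)=\tau(V_\alpha H)=\tau(V_\alpha^2)\ge\kappa\ell/4 .
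\end{equation}
The operator $H^{(\alpha)}$ contains only strings of weight at most $R+1$, and $\tau[(H^{(\alpha)})^2]\le C\ell$. The Cauchy--Schwarz inequality gives $\sum_{|P|\le R+1}v_{\alpha P}^2\ge c\ell$. Each kept cell therefore contributes at least a constant to the exponent in Lemma~\ref{lem:bc}, and
\begin{equation}
\E\scB_V(\tilde U)\le e^{-cN/\ell}.
\end{equation}

We now return from $\tilde U$ to $U$. Let $B$ be any function of the kept $V_\alpha$ with $\|B\|\le1$. Duhamel's formula and the Lieb--Robinson bound give
\begin{equation}
\|U^\dagger BU-\tilde U^\dagger B\tilde U\|\le\int_0^t\big\|[H-\tilde H,\,e^{i\tilde Hs}Be^{-i\tilde Hs}]\big\|\,ds\le CN^2e^{-\sqrt N}\equiv\xi .
\end{equation}
So for any input, the joint distributions of the $V_\alpha$ under $U$ and $\tilde U$ differ by at most $\xi$ in $\ell_1$ norm. Their square roots differ by at most $\sqrt\xi$ in $\ell_2$ norm, so $\scB_V$ changes by at most $2\sqrt\xi$. Using $N/\ell\le\sqrt N$ and adjusting the constants,
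\begin{equation}
\E\scB(U)\le\E\scB_V(\tilde U)+2\sqrt\xi\le Ce^{-cN/\ell}.
\end{equation}
Together with Eq.~\eqref{eq:lecam}, this proves (b). \hfill$\square$

\end{document}
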